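\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\title{No Adaptive Rule Beats the Optimal Batch Size of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard analysis of SGD on smooth strongly convex finite sums singles out
a batch size $\tau^*$ up to which batching is free. At that size SGD makes about
$\kappa$ iterations, where $\kappa$ is the condition number. This value only
optimizes an upper bound for short constant steps, whereas long and adaptive
steps are known to accelerate gradient descent. We prove that on large datasets
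$\tau^*$ is nevertheless the true worst-case limit, up to a constant factor, for
\emph{every} rule that chooses batch sizes and nonnegative stepsizes. The rule
may be randomized, may know the objective, and may react to everything it
observes. We construct one problem on which every one-pass run that succeeds
within $\kappa/V$ iterations pays a factor
$c\max\{\log V,\exp(c\log^2V/\log\kappa)\}$ in gradient evaluations. In
particular, every polynomial saving in iterations has a polynomial cost in data.
The result holds both for additive noise and under interpolation.
\end{abstract}

\section{Introduction}

Mini-batch stochastic gradient descent (SGD) minimizes an average loss
$f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\R^d$ through the iteration
\begin{equation}\label{eq:sgd}
x^t=x^{t-1}-\gamma_t\sum_{i\in S_t}v_i^t\,\nabla f_i(x^{t-1}).
\end{equation}
Here $S_t$ is a batch of size $\tau_t$, $\gamma_t\ge0$ is a stepsize and
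$v_i^t\ge0$ are weights. After rescaling $\gamma_t$, the weights of each batch
sum to one. A run has two costs: the number $T$ of sequential iterations and the
number $N=\sum_t\tau_t$ of gradient evaluations. To choose a batch size is to
ask how small $T$ can be made while $N$ stays close to its minimum.

Gower et al.~\cite{gower} obtained a formula for the batch size by optimizing a
convergence bound. Alfarra et al.~\cite{alfarra} proposed to learn this batch
size, together with the stepsize, during the run. They supported the tightness
of the formula by experiments, and remarked that their adaptive method has no
significantly better guarantee than a fixed one. This leaves two questions. Is
the formula a limit of SGD, or only of its analysis? Can a rule that reacts to
the run do better?

There is good reason to expect an improvement. The formula saturates at
$\kappa$ iterations. With exact gradients, long steps need only
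$O(\kappa^{0.79})$ iterations \cite{silver}, and adaptive or random steps beat
every deterministic schedule fixed in advance \cite{divil}. We show that none of
this survives at the optimal sample cost.

\medskip\noindent\textbf{Contributions.}
\textbf{One problem for all rules.} The hard problem is fixed before the
stepsizes, batch sizes and weights are chosen, and the bound holds for all
choices at once (Theorem~\ref{th:main}). It therefore covers the method of
\cite{alfarra}, norm tests \cite{byrd}, noise-scale rules \cite{mccandlish},
Polyak stepsizes \cite{loizou}, line searches and schedules tuned in hindsight.
\textbf{The optimal batch size.} With $O(1)$ times the standard number of
gradient evaluations, the best worst-case iteration count is $\Theta(\kappa)$,
and a constant batch size with a constant stepsize attains it
(Corollary~\ref{co:rules}).
\textbf{A polynomial price.} Finishing in $\kappa^{1-\delta}$ iterations costs a
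factor $\kappa^{\Omega(\delta^2)}$ in gradient evaluations. For stepsizes up to
$1/(2\mu)$, averaging the iterates does not avoid this cost
(Theorem~\ref{th:avg}).
\textbf{Benign noise.} Every component $f_i$ is smooth and strongly convex. The
noise is either independent of $x$ or zero at the optimum.

\medskip\noindent\textbf{Related work.}
A critical batch size for constant-step SGD under interpolation was derived in
\cite{mbb}. Experiments and quadratic models indicate that momentum extends the
range of useful batch sizes \cite{shallue,nqm}. Accelerated methods provably
combine about $\sqrt\kappa$ iterations with the standard sample cost
\cite{ws,ijll}, so oracle lower bounds cannot answer our questions. An
$\Omega(\kappa)$ bound for SGD at every batch size is known when all stepsizes
are at most $2/L$ \cite{pan}.

For exact gradients and stepsizes fixed in advance, a recent series of papers
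\cite{machen,jcy,yeliu,jeong} shows that the silver rate of \cite{silver} is
optimal. Their hard functions are built from the schedule, and by \cite{divil}
their conclusion fails for adaptive rules. Prescribed schedules under noise are
studied in \cite{baizhou,grimmershen,nearopt}. The preprint \cite{samplecost}
also concerns the sample cost of long steps. We have not compared with it in
detail, and claim no priority for the observation that long steps cost samples.
To our knowledge, no earlier bound determines the batch size limit when
unrestricted nonnegative stepsizes are chosen adaptively.

We use two earlier ideas. Chains of one-sided terms, in which selected long
steps pass a displacement to a new coordinate, come from Jung, Cho and
Yun~\cite{jcy}, who build on \cite{machen} and on Nesterov's quadratic chain.
Spreading the noise over many orthogonal directions so that feedback is useless
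appears in Shen and Li~\cite{shenli}, for quadratics with prescribed stepsizes.
The new ingredients are a chain that needs no tuning to the schedule, and a
multiscale inequality showing that every fast run excites many such chains.

\medskip\noindent\textbf{SGD overview.}
Fix $0<\mu\le L\le\Lm$, $\sigma\ge0$ and $\epsilon>0$.

\begin{assumption}\label{as:class}
Each $f_i$ is convex and $\Lm$-smooth. The average $f$ is $L$-smooth and
$\mu$-strongly convex, and its minimizer $x^*$ satisfies
$\frac1n\sum_i\norm{\nabla f_i(x^*)}^2\le\sigma^2$.
\end{assumption}

A point $x$ is \emph{accurate} if $\norm{x-x^*}^2\le\epsilon$. Put
\[
\kappa=\frac L\mu,\qquad
N^*=\max\Big\{\frac{\Lm}\mu,\frac{\sigma^2}{\mu^2\epsilon}\Big\},\qquad
\tau^*=\frac{N^*}\kappa
=\max\Big\{\frac{\Lm}L,\frac{\sigma^2}{\mu L\epsilon}\Big\}.
\]
In \emph{$\tau$-nice sampling} the batch is a uniformly random set of $\tau$
indices. In \emph{$\tau$-independent sampling} each index is included
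independently with the same probability, and the expected size is $\tau$. The
\emph{partition} versions in \cite{alfarra} first select a cell of a fixed
partition of the data and then sample inside it. The benchmark is the following
consequence of the analysis in \cite{gower}.

\begin{theorem}[\cite{gower}]\label{th:known}
Under Assumption~\ref{as:class}, SGD with $\tau$-nice sampling, equal weights
and a suitable constant stepsize satisfies
$\mathbb E\norm{x^T-x^*}^2\le\epsilon$ whenever
\[
T\ge4\Big(\kappa+\frac{N^*}\tau\Big)\log\frac{2\norm{x^0-x^*}^2}\epsilon .
\]
\end{theorem}

Up to the logarithm, batches of size $\lceil\tau^*\rceil$ thus give
$T=O(\kappa)$ and $N=O(N^*)$. When $n$ is large and the noise term dominates,
$\tau^*$ agrees up to a constant factor with the single-partition batch size
learned in \cite{alfarra}.

\section{Bounding the Optimal Batch Size}

A run of \eqref{eq:sgd} is \emph{one-pass} if its batches are pairwise disjoint.
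No other restriction is placed on the choice of $S_t$, $\gamma_t$ and $v_i^t$.
The next statement is deterministic.

\begin{theorem}\label{th:main}
There are absolute constants $c>0$ and $V_0$ with the following property. Let
$T\ge1$ and $n\ge N^*$ be integers, and suppose that $V:=\kappa/T\ge V_0$. Then
there are a problem satisfying Assumption~\ref{as:class} and a starting point
with $\norm{x^0-x^*}^2\le25\epsilon$ such that every one-pass run that reaches
an accurate iterate within $T$ iterations has
\begin{equation}\label{eq:main}
N\ \ge\ c\,N^*\max\Big\{\log V,\ \exp\Big(c\,\frac{\log^2V}{\log\kappa}\Big)\Big\}.
\end{equation}
\end{theorem}

\noindent\textbf{Adaptive rules.}
A \emph{rule} chooses each batch size before the batch is drawn, and chooses the
stepsize and weights afterwards. It may use the whole history, its own random
bits and full knowledge of the problem. Only the gradients that enter
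\eqref{eq:sgd} are counted.

\begin{corollary}\label{co:rules}
Let $K\ge1$. Let the batches be drawn by nice or independent sampling, possibly
with a partition, from cells of at least $4(KN^*)^2$ indices. Suppose that on
every problem satisfying Assumption~\ref{as:class} with
$\norm{x^0-x^*}^2\le25\epsilon$, a rule reaches an accurate iterate with
probability at least $1/2$ within $T$ iterations and $KN^*$ gradient
evaluations. Then, for an absolute constant $C$,
\[
T\ \ge\ \kappa\,\exp\Big(-C\min\Big\{K,\ \sqrt{\log\kappa\,\log(2K)}\Big\}\Big).
\]
\end{corollary}

For constant $K$ this gives $T=\Omega(\kappa)$, so the budget per iteration is
$O(\tau^*)$. Theorem~\ref{th:known} and Markov's inequality give the matching
upper bound once $K$ is a large enough constant. The conclusion is also robust:
$K=\kappa^{o(1)}$ still forces $T\ge\kappa^{1-o(1)}$. Accelerated methods, by
contrast, remain sample efficient at batch sizes of order
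$\sqrt\kappa\,\tau^*$ \cite{ijll}. No tuning of plain SGD recovers any
polynomial part of this factor.

\medskip\noindent\textbf{Averaged outputs.}
The polynomial cost persists for Polyak--Ruppert, tail and exponential
averaging, even if the averaging weights are chosen after the run.

\begin{theorem}\label{th:avg}
Under the hypotheses of Theorem~\ref{th:main} there are a problem satisfying
Assumption~\ref{as:class} and a starting point with
$\norm{x^0-x^*}^2\le25\epsilon$ for which the following holds. If a one-pass run
has at most $T$ iterations, all $\gamma_t\le1/(2\mu)$, and an accurate point in
the convex hull of its iterates, then
\[
N+N^*\ \ge\ c\,N^*\,\frac{\log V}{\log\kappa}\,
\exp\Big(c\,\frac{\log^2V}{\log\kappa}\Big).
\]
\end{theorem}

Since $f(x)-f(x^*)\ge\frac\mu2\norm{x-x^*}^2$, all three statements also apply
to the goal $f(x)-f(x^*)\le\mu\epsilon/2$.

\section{Proposed Hard Problem}

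The idea is as follows. Measure time by the sum of the stepsizes. A fast run
spends most of its time in long steps, and a long step multiplies the gradient
that earlier noise has left behind. At curvature $1/s$, this gradient comes from
the noise of the last $s$ units of time. If $J$ different time scales share $B$
samples, their variances add up to at least a multiple of $J^2/B$. Our function
stores the resulting overshoot in a new, flatter coordinate. There it acts as
noise for a later long step, so the loss compounds.

Multiplying all $f_i$ by a constant changes neither $\kappa$ nor $N^*$, so we
take $\mu=1/2$. Then $L=\kappa/2$ and $N^*=\max\{2\Lm,4\sigma^2/\epsilon\}$. We
assume $V\ge576$ and delete iterations with $\gamma_t=0$.

\medskip\noindent\textbf{The building block.}
Let $\bar s=V^{-1/2}\le1/24$, and define the set of \emph{scales}
\[
\cR=\{16^j/\kappa:\ j=1,2,\dots\}\cap(0,\bar s].
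\]
For a subset $\cA=\{s_1<\dots<s_k\}$ of $\cR$, possibly empty, let
\[
\Phi_\cA(z)=\sum_{j=1}^k\frac{(z_j-z_{j+1})_+^2}{2s_j},\qquad z\in\R^{k+1}.
\]
Let $\Phi$ be the sum of all the $\Phi_\cA$, each on its own coordinates. It is
convex, and $\nabla\Phi(az)=a\nabla\Phi(z)$ for $a\ge0$. It is $\kappa/4$-smooth,
because a path Laplacian has norm at most $4$ and $1/s_j\le\kappa/16$. A
\emph{block} is a copy of the domain of $\Phi$.

Given numbers $\pi_s\ge0$ for $s\in\cR$, put
\begin{equation}\label{eq:prior}
\Pi=\sum_{s\in\cR}\pi_s,\qquad
P(\cA)=\frac{\prod_{s\in\cA}\pi_s}{\prod_{s\in\cR}(1+\pi_s)}
\ \ge\ \exp(-\Pi)\prod_{s\in\cA}\pi_s .
\end{equation}
The $P(\cA)$ sum to one. Let $e$ be the unit vector of a block that has the
entry $\sqrt{P(\cA)}$ in the first coordinate of each part $\cA$ and zeros
elsewhere. In our problems, each sample moves blocks of its own from $0$ to a
multiple of $e$. These blocks then follow gradient descent on
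$\frac12\norm z^2+\Phi(z)$. One more block starts at a multiple of $e$. We regard
it as the product of a fictitious step $0$ with $\gamma_0=1$.

\medskip\noindent\textbf{Chains.}
A \emph{chain} consists of steps $0\le t_0<\dots<t_k$ and scales
$s_1<\dots<s_k$, where $k\ge0$, such that
\begin{equation}\label{eq:chain}
\sum_{t_{j-1}<t<t_j}\gamma_t\le\frac{s_j}{16}
\quad\text{and}\quad\gamma_{t_j}\ge s_j\qquad(1\le j\le k).
\end{equation}
Given $t_{j-1}$ and $s_j$, at most one $t_j$ satisfies \eqref{eq:chain}. Hence
\emph{a chain is determined by $t_0$ and its set of scales}.

\begin{lemma}\label{le:chain}
Consider a chain with set of scales $\cA$. Let $z^{t_0}=(a,0,\dots,0)$ with
$a>0$, and let
$z^t=z^{t-1}-\gamma_t\big(z^{t-1}+\nabla\Phi_\cA(z^{t-1})\big)$ for $t>t_0$. Then
\[
z_{k+1}^{t_k}\ge a\prod_{j=1}^k\frac{\gamma_{t_j}}{4s_j},
\qquad\text{and}\qquad
z_{k+1}^t\ge(1-\gamma_t)z_{k+1}^{t-1}\ \text{ for all }t>t_0.
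\]
\end{lemma}

Now fix a run with at most $T$ iterations and $N$ gradient evaluations. Give the
steps the masses
\[
m_0=T,\qquad m_t=1+\frac{T\tau_t}{N+N^*}\quad(t\ge1).
\]
Each mass is at least $1$, and their sum is at most $3T$. Define
\[
F(p,r)=\sum\ \frac1{m_{t_0}}\prod_{j=1}^k\pi_{s_j}
\Big(\frac{\gamma_{t_{j-1}}}{4s_j}\Big)^2,
\]
where the sum is over all chains with $t_k=p$ whose scales are at most $r$. The
chain with $k=0$ contributes $1/m_p$. Lay the steps end to end on the real line,
so that step $t$ occupies $I_t=(b_t,b_t+\gamma_t]$ with $b_0=-1$. The true steps
then fill $(0,H]$, where $H=\sum_{t\ge1}\gamma_t$.

\begin{lemma}\label{le:problem}
For every $n\ge N^*$ and every choice of $(\pi_s)$ there are a problem
satisfying Assumption~\ref{as:class} and a starting point with
$\norm{x^0-x^*}^2\le25\epsilon$ such that the following holds. Consider a
one-pass run with at most $T$ iterations in which no iterate before the last is
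accurate. Then
\begin{equation}\label{eq:master}
N+N^*\ \ge\ 2^{-8}N^*\exp(-\Pi)\;T\sum_{p\ge1}w_p^2\gamma_p^2F(p,\bar s)
\end{equation}
in each of the following cases.

(i) The last iterate is accurate. In this case $H\ge1/2$. We take $w_p=1/2$ if
$I_p$ meets $(H-\frac12,H]$, and $w_p=0$ otherwise.

(ii) All $\gamma_t\le1$ and a convex combination of the iterates is accurate. In
this case the $w_p$ are certain numbers in $[0,1]$ with
$\sum_{p\ge1}\gamma_pw_p\ge1/2$.
\end{lemma}

\noindent\textbf{Counting chains.}
It remains to bound $F$ from below for an arbitrary run. Let $\nu$ be the measure
that puts mass $m_t$ at the point $b_t$, and let
\[
M(u)=\sup_{\ell>0}\frac{\nu([u-\ell,u))}{\ell}.
\]
A small value of $M(u)$ means that few steps and few samples were spent shortly
before time $u$. We use the Hardy--Littlewood maximal inequality on the line: the
maximal function of a measure of total mass $m$ exceeds $\lambda$ on a set of
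length at most $2m/\lambda$. In particular,
\begin{equation}\label{eq:weak}
|\{M>\lambda\}|\le6T/\lambda .
\end{equation}
The next lemma says that the time scales before a step must share its mass.

\begin{lemma}\label{le:share}
Let $p\ge1$, $u\in I_p$ and $\beta=\gamma_pM(u)$. Among any $J$ scales not
exceeding $\gamma_p$, at least $J/2$ scales $s$ have the following property.
There is a set $E_s\subseteq(b_p-s/16,\,b_p-s/32]$ of length at least $s/64$ on
which
\[
M\le\rho_s:=\frac{2^{11}\beta}{Js}.
\]
\end{lemma}

Using Lemma~\ref{le:share} once gives the logarithm in \eqref{eq:main}. Using it
recursively gives the exponential.

\begin{lemma}\label{le:growth}
Let $p\ge1$ and $u\in I_p$.

(i) Let $J=\lfloor\log_{16}\sqrt V\rfloor$. Let $\pi_s=1/J$ for the $J$ smallest
scales and $\pi_s=0$ for the others. If $M(u)\le24T$, then
\[
\gamma_p^2F(p,\bar s)\ge2^{-22}J\,\gamma_p/M(u).
\]

(ii) Let $J\ge2$ be an integer, $\alpha=1/J$, and $\pi_s=2^{32}/J^2$ for all
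$s$. Then
\[
\gamma_p^2F(p,\bar s)\ge\tfrac1{16}\min\{\gamma_p,1\}\,
(\kappa\bar s)^\alpha M(u)^{-1-\alpha}.
\]
\end{lemma}

\section{Limitations}

The results are worst-case statements in high dimension, and the constants are
far from optimized. They determine the batch size at which free parallelization
ends. We do not know whether \eqref{eq:main} is the exact cost beyond that point.
The proofs do not cover negative stepsizes, matrix preconditioners or runs that
revisit samples. Some condition on $n$ is necessary in Corollary~\ref{co:rules}:
full-batch silver steps use $O(n\kappa^{0.79})$ gradients here, which is below
$N^*$ when $n$ is small. Whether deliberate reuse of samples helps on large
datasets remains open.

\appendix

\section{Proof of Lemma \ref{le:chain}}

Put $\phi_j=(z_j-z_{j+1})_+/s_j$ for $1\le j\le k$, and $\phi_0=\phi_{k+1}=0$. A
step of size $\gamma$ replaces $z$ by $z+\gamma\Delta$, where
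\[
\Delta_j=\phi_{j-1}-\phi_j-z_j .
\]
Since $\Delta_{k+1}\ge-z_{k+1}$, the second claim holds. The first claim is
trivial for $k=0$, so let $k\ge1$.

Call $z$ \emph{$(j,\theta)$-graded} if $z_j\ge0$ and $0\le z_{i+1}\le\theta z_i$
for $j\le i\le k$. Such vectors form a convex cone. Suppose that $z$ is
$(j,\frac12)$-graded, and let $j\le i\le k$. Then
$z_i/(2s_i)\le\phi_i\le z_i/s_i$. Using $s_i\le1/16$ and $s_{i+1}\ge16s_i$, we get
\[
z_{i+1}\le s_i\phi_i\le\phi_i/16,\qquad \phi_{i+1}\le\phi_i/16 .
\]
Therefore
\begin{equation}\label{eq:incr}
\tfrac78\phi_i\le\Delta_{i+1}\le\phi_i\qquad(j\le i\le k).
\end{equation}
For $i<k$ it follows that $\Delta_{i+2}\le\phi_i/16\le\Delta_{i+1}/14$. Thus
$\Delta$ is $(j+1,\frac1{14})$-graded. The coordinates $j+1,\dots,k+1$ of
$z^{t_0}$ vanish. Hence, whatever the stepsizes,
\begin{equation}\label{eq:cone}
z^{t_0},\dots,z^{t-1}\text{ are }(j,\tfrac12)\text{-graded}
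\quad\Longrightarrow\quad
z^{t_0},\dots,z^{t}\text{ are }(j+1,\tfrac1{14})\text{-graded}.
\end{equation}

We prove by induction on $j=1,\dots,k+1$ that $z^{t_0},\dots,z^{t_{j-1}}$ are
$(j,\frac1{14})$-graded and that
$z_j^{t_{j-1}}\ge a\prod_{i<j}\gamma_{t_i}/(4s_i)$. This is clear for $j=1$.
Assume it for some $j\le k$.

For $t_{j-1}<t<t_j$ put $\eta_t=2\gamma_t/s_j$. By \eqref{eq:chain} these numbers
sum to at most $1/8$, so $\prod_t(1-\eta_t)\ge7/8$. If all states before such a
step $t$ are $(j,\frac12)$-graded, then
\[
z_j^t\ge(1-\eta_t)z_j^{t-1},\qquad
0\le z_{j+1}^t\le z_{j+1}^{t-1}+\eta_tz_j^{t-1},
\]
where the first inequality uses $\phi_{j-1}\ge0$. So the quantity
$1+z_{j+1}/z_j$ grows by a factor of at most $1/(1-\eta_t)$, and it stays below
$\frac{15}{14}\cdot\frac87<\frac32$. Together with \eqref{eq:cone}, this shows
that $z^t$ is $(j,\frac12)$-graded as well.

Consequently all states up to $z^{t_j-1}$ are $(j,\frac12)$-graded, and
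$z_j^{t_j-1}\ge\frac78z_j^{t_{j-1}}$. By \eqref{eq:cone}, all states up to
$z^{t_j}$ are $(j+1,\frac1{14})$-graded. By \eqref{eq:incr},
\[
z_{j+1}^{t_j}\ge\gamma_{t_j}\cdot\frac78\cdot\frac1{2s_j}\cdot\frac78\,
z_j^{t_{j-1}}\ge\frac{\gamma_{t_j}}{4s_j}\,z_j^{t_{j-1}} .
\]
This completes the induction. \qed

\section{Proof of Lemma \ref{le:problem}}

We give one problem for each term in $N^*$. In both, $x$ consists of a scalar $y$
and finitely many blocks $x_{[b]}$, one of which is $x_{[0]}$. Let
\[
G(x)=\tfrac12\norm x^2+\sum_b\Phi(x_{[b]}).
\]
The starting point has $y=4\sqrt\epsilon$, $x_{[0]}=\sqrt\epsilon\,e$ and all
other blocks zero, so $\norm{x^0}^2=17\epsilon$. We say that a block is
\emph{kicked with amplitude $a$} when it moves from $0$ to $ae$.

\medskip\noindent\textbf{Additive noise: $N^*=4\sigma^2/\epsilon$.}
Take blocks $0,1,\dots,n$ and
\[
f_i(x)=G(x)-\sigma\langle e,x_{[i]}\rangle .
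\]
Each $f_i$ is $1$-strongly convex and has smoothness constant
$1+\kappa/4\le L$. At every point,
$\norm{\nabla f_i-\nabla f}^2=\sigma^2(1-1/n)$. So Assumption~\ref{as:class}
holds. Also $\norm{x^*}\le\norm{\nabla f(0)}=\sigma/\sqrt n\le\sqrt\epsilon/2$.

In a one-pass run, block $i\ge1$ stays at zero until the step $t$ with
$i\in S_t$. It is then kicked with amplitude $\sigma\gamma_tv_i^t$, and
afterwards follows gradient descent on $G$.

\medskip\noindent\textbf{Interpolation: $N^*=2\Lm$.}
Arrange the coordinates in levels $0,\dots,T$. Level $0$ consists of $y$ and
$x_{[0]}$. For each coordinate $\xi$ on a level below $T$ and each
$i\in\{1,\dots,n\}$, put two blocks $x_{[\xi,i,+]}$ and $x_{[\xi,i,-]}$ on the
next level. Define
$\ell_{\xi,i}(x)=\langle e,x_{[\xi,i,+]}-x_{[\xi,i,-]}\rangle$, and set
$\ell_{\xi,i}=0$ for $\xi$ on level $T$. With $\theta=\sqrt{\Lm/8}$, let
\[
f_i(x)=\tfrac14\norm x^2+\sum_b\Phi(x_{[b]})
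+\tfrac14\sum_\xi\big(x_\xi-\theta\,\ell_{\xi,i}(x)\big)^2 .
\]
Each $f_i$ is $\frac12$-strongly convex and is minimized at $x^*=0$, so the noise
at the optimum is zero. The Hessian form of its quadratic part, in a direction
$z$, is at most $\frac32\norm z^2+\theta^2\sum_\xi\ell_{\xi,i}(z)^2$. Moreover
$\sum_i\sum_\xi\ell_{\xi,i}(z)^2\le2\norm z^2$. The smoothness constants of $f_i$
and $f$ are therefore at most
\[
\tfrac L2+\tfrac32+\tfrac{\Lm}4\le\Lm
\qquad\text{and}\qquad
\tfrac L2+\tfrac32+\tfrac{\Lm}{4n}\le L,
\]
respectively. So Assumption~\ref{as:class} holds.

At a point where all blocks labelled with $i$ vanish,
\[
\nabla f_i(x)=\nabla G(x)-\tfrac\theta2\sum_\xi x_\xi\nabla\ell_{\xi,i}.
\]
By induction along a one-pass run, the blocks labelled with $i$ vanish until $i$
is used, so this formula applies to every gradient in the run. It also shows that
$x^{t-1}$ is supported on the levels up to $t-1<T$. At step $t$, for each
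$i\in S_t$ and each $\xi$ with $x_\xi^{t-1}\ne0$, one of the two blocks
$[\xi,i,\pm]$ is kicked with amplitude $\frac\theta2\gamma_tv_i^t|x_\xi^{t-1}|$.
Afterwards it follows gradient descent on $G$. Finally,
$\norm{x^{t-1}}^2>\epsilon$, because $x^{t-1}$ is not accurate.

\medskip\noindent\textbf{Common part.}
In both problems $\norm{x^0-x^*}^2\le25\epsilon$, and every accurate point has
norm at most $2\sqrt\epsilon$. Also $y^t=(1-\gamma_t)y^{t-1}$. Let $A_t$ be the
sum of the squares of the positive amplitudes at step $t$. Since
$\sum_i(v_i^t)^2\ge1/\tau_t$, both problems have
$A_t\ge\epsilon N^*\gamma_t^2/(64\tau_t)$ for $t\ge1$. By the definition of
$m_t$,
\begin{equation}\label{eq:kick}
A_t\ge\frac{\epsilon N^*T}{64(N+N^*)}\cdot\frac{\gamma_t^2}{m_t}.
\end{equation}
This also holds for $t=0$, where $A_0=\epsilon$.

Let $\bar x$ be the accurate point in (i) or (ii). Consider a chain with scales
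$\cA$ that ends at $p\ge1$, and a block kicked with positive amplitude at step
$t_0$. Look at the last coordinate of part $\cA$ in that block. We claim that, if
$w_p>0$, its value in $\bar x$ is at least $w_p$ times its value in $x^p$.

In case (i) we have $|\prod_{t\ge1}(1-\gamma_t)|\le1/2$, which forces $H\ge1/2$.
If $I_p$ meets $(H-\frac12,H]$, the stepsizes after $p$ sum to less than $1/2$.
The claim then follows from the second part of Lemma~\ref{le:chain}.

In case (ii) write $\bar x=\sum_{q\ge0}\lambda_qx^q$, and let
$w_p=\sum_{q\ge p}\lambda_q\prod_{p<t\le q}(1-\gamma_t)\in[0,1]$. The second part
of Lemma~\ref{le:chain} shows that the coordinate is nonnegative at all times,
and it gives the claim. Telescoping gives
\[
\sum_{p\ge1}\gamma_pw_p
=\sum_q\lambda_q\Big(1-\prod_{1\le t\le q}(1-\gamma_t)\Big)
=1-\bar y/y^0\ge\tfrac12 .
\]

Different steps kick different blocks, and a chain is determined by $(t_0,\cA)$.
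So different chains refer to different coordinates. Lemma~\ref{le:chain},
\eqref{eq:prior} and \eqref{eq:kick} now give
\begin{align*}
4\epsilon\ge\norm{\bar x}^2
&\ge\sum_{p\ge1}w_p^2\sum_{\text{chains with }t_k=p}
A_{t_0}P(\cA)\prod_{j=1}^k\Big(\frac{\gamma_{t_j}}{4s_j}\Big)^2\\
&\ge\frac{\epsilon N^*T\exp(-\Pi)}{64(N+N^*)}
\sum_{p\ge1}w_p^2\gamma_p^2F(p,\bar s).
\end{align*}
This is \eqref{eq:master}. \qed

\section{Proof of Lemma \ref{le:share}}

For any step $q\ge0$, any $u'\in I_q$ and any $\ell\ge0$, the interval
$[b_q-\ell,b_q]$ lies in $[u'-\ell-\gamma_q,u')$. Hence
\begin{equation}\label{eq:mass}
\nu([b_q-\ell,b_q])\le(\gamma_q+\ell)M(u'),
\qquad\text{and in particular}\qquad m_q\le\gamma_qM(u').
\end{equation}
For the step $p$ this reads $\nu([b_p-\ell,b_p])\le\beta(1+\ell/\gamma_p)$.

Write $d_t=b_p-b_t$. Fix a scale $s\le\gamma_p$, and let
$W_s=(b_p-s/16,b_p-s/32]$. On $W_s$, only atoms with $d_t>s/32$ contribute to
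$M$. We split them into three groups and bound the maximal function of each
group.

\emph{Atoms with $s/32<d_t\le s$.} Let $\nu_s$ be their total mass. By the
maximal inequality, their maximal function exceeds $128\nu_s/s$ on a set of
length at most $s/64$. Let $E_s$ be the rest of $W_s$. Its length is at least
$s/64$.

\emph{Atoms with $s<d_t\le\gamma_p$.} Each is at distance at least $d_t/2$ from
$W_s$. So their maximal function on $W_s$ is at most $\sum 2m_t/d_t$.

\emph{Atoms with $d_t>\gamma_p$.} Suppose that $u'\in W_s$ and that
$[u'-\ell,u')$ contains such an atom. Then $\ell\ge\gamma_p/2$, and the interval
lies in $[b_p-2\ell,b_p]$. Its mass is at most
$\beta(1+2\ell/\gamma_p)\le4\beta\ell/\gamma_p$. So the maximal function of this
group on $W_s$ is at most $4\beta/\gamma_p$.

Adding the three bounds gives $M\le B_s/s$ on $E_s$, where
\[
B_s=128\nu_s+2\sum_{t:\ s<d_t\le\gamma_p}m_t\frac s{d_t}+4\beta\frac s{\gamma_p}.
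\]
The atoms with $0<d_t\le\gamma_p$ have total mass at most $2\beta$, and each of
them is counted in at most two of the $\nu_s$. The scales form a geometric
sequence with ratio $16$. Therefore
\[
\sum_{s\le\gamma_p}B_s\le512\beta+\tfrac{64}{15}\beta+\tfrac{64}{15}\beta
\le2^{10}\beta .
\]
Among any $J$ of these scales, at least half have $B_s\le2^{11}\beta/J$. \qed

\section{Proof of Lemma \ref{le:growth}}

Let $\beta=\gamma_pM(u)$. By \eqref{eq:mass}, $\beta\ge m_p\ge1$. Let
$0<r\le\min\{\gamma_p,\bar s\}$. Sorting the chains by their last scale $s$ and
their next-to-last step $q$ gives
\begin{equation}\label{eq:rec}
F(p,r)=\frac1{m_p}+\sum_{s\in\cR,\ s\le r}\frac{\pi_s}{16s^2}
\sum_{\substack{0\le q<p\\ b_p-(b_q+\gamma_q)\le s/16}}\gamma_q^2F(q,s/16).
\end{equation}

Take $J$ scales not exceeding $r$, all with the same weight $\pi_s=\pi$. Call a
scale \emph{good} if it has the property in Lemma~\ref{le:share}. Every step $q$
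that meets $E_s$ occurs in the inner sum of \eqref{eq:rec}. For such a step put
$r_q=\min\{\gamma_q,s/16\}$. Since $r_q\ge|I_q\cap E_s|$ and
$E_s\subset(-1,b_p)$, these numbers sum to at least $s/64$.

Suppose that, for some $\Theta>0$, every good scale $s$ and every step $q$
meeting $E_s$ satisfy
\begin{equation}\label{eq:child}
\gamma_q^2F(q,s/16)\ge\Theta\,r_q/\rho_s .
\end{equation}
Then each good scale contributes at least
$\frac\pi{16s^2}\cdot\frac s{64}\cdot\frac{\Theta Js}{2^{11}\beta}$ to
\eqref{eq:rec}. There are at least $J/2$ good scales, so
\begin{equation}\label{eq:parent}
F(p,r)\ge2^{-22}\pi J^2\,\Theta/\beta .
\end{equation}

\medskip\noindent\textbf{Part (i).}
Let $r=\sqrt V/\kappa=1/(T\sqrt V)$. Then $r\le\bar s$, and the $J$ smallest
scales are at most $r$. Also $\gamma_p\ge1/M(u)\ge1/(24T)\ge r$, since $V\ge576$.
By \eqref{eq:mass}, a step $q$ meeting $E_s$ has $m_q\le\gamma_q\rho_s$. Hence
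\[
\gamma_q^2F(q,s/16)\ge\gamma_q^2/m_q\ge r_q/\rho_s,
\]
which is \eqref{eq:child} with $\Theta=1$. Now \eqref{eq:parent} with $\pi=1/J$
gives $F(p,\bar s)\ge2^{-22}J/\beta$, as claimed.

\medskip\noindent\textbf{Part (ii).}
We prove by induction on $p\ge1$ that, for all $u\in I_p$ and
$0<r\le\min\{\gamma_p,\bar s\}$,
\begin{equation}\label{eq:ind}
F(p,r)\ge\frac1{16\beta}\Big(\frac{\kappa r}\beta\Big)^\alpha,
\qquad\beta=\gamma_pM(u).
\end{equation}
If $\kappa r<16^J$, the right side is at most $1/\beta\le1/m_p\le F(p,r)$.

Otherwise at least $J$ scales do not exceed $r$. Take the $J$ largest, all of
which exceed $16^{-J}r$. Let $s$ be a good one, and let $q$ meet $E_s$. We claim
that
\begin{equation}\label{eq:step}
\gamma_q^2F(q,s/16)\ge\frac{r_q}{16\rho_s}\Big(\frac\kappa{\rho_s}\Big)^\alpha .
\end{equation}
If $q\ge1$, apply \eqref{eq:ind} to $q<p$, with $r_q$ in place of $r$ and at a
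point of $I_q\cap E_s$. This gives \eqref{eq:step}, because
$\gamma_q^{1-\alpha}r_q^\alpha\ge r_q$. If $q=0$, the left side equals $1/T$, and
$\rho_s\ge T$ by \eqref{eq:mass}. The right side is then at most
$\bar sV^\alpha/T\le1/T$, because $\alpha\le1/2$.

Next, $s>16^{-J}r$ and $\alpha\le1/2$ imply
\[
\Big(\frac\kappa{\rho_s}\Big)^\alpha
=\Big(\frac{\kappa Js}{2^{11}\beta}\Big)^\alpha
\ge2^{-10}\Big(\frac{\kappa r}\beta\Big)^\alpha .
\]
So \eqref{eq:child} holds with $\Theta=2^{-14}(\kappa r/\beta)^\alpha$. Since
$\pi J^2=2^{32}$, inequality \eqref{eq:parent} is exactly \eqref{eq:ind}. This
completes the induction.

Finally, take $r=\min\{\gamma_p,\bar s\}$ in \eqref{eq:ind}, multiply by
$\gamma_p^2$, and use
$\gamma_p^{1-\alpha}r^\alpha\ge\min\{\gamma_p,1\}\,\bar s^{\,\alpha}$. \qed

\section{Proof of Theorem \ref{th:main}}

Stop the run at its first accurate iterate, which can only decrease $N$, and
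apply Lemma~\ref{le:problem}(i). By \eqref{eq:weak}, the set
\[
E=\{u\in(H-\tfrac12,H]:\ M(u)\le24T\}
\]
has length at least $1/4$. The steps $p$ that meet $E$ have $p\ge1$ and
$w_p=1/2$, and their values of $\min\{\gamma_p,1\}$ sum to at least $1/4$.

With the weights of Lemma~\ref{le:growth}(i), we have $\Pi=1$ and
\[
T\sum_pw_p^2\gamma_p^2F(p,\bar s)\ge\frac{2^{-22}J}{16\cdot24}
\ge2^{-31}\lfloor\log_{16}\sqrt V\rfloor .
\]
So \eqref{eq:master} gives $N+N^*\ge c_1N^*\log V$ for an absolute constant
$c_1>0$.

With the weights of Lemma~\ref{le:growth}(ii), we have
$\Pi\le2^{32}\alpha^2\log\kappa$, because $|\cR|\le\log\kappa$. Since
$\kappa\bar s=T\sqrt V$,
\[
T\sum_pw_p^2\gamma_p^2F(p,\bar s)
\ge\frac1{256\cdot24}\Big(\frac{\sqrt V}{24}\Big)^\alpha\ge2^{-15}V^{\alpha/2}.
\]
Choose $J=\lceil2^{34}\log\kappa/\log V\rceil$. Then
$\Pi\le\frac\alpha4\log V$. Also $J\le2^{35}\log\kappa/\log V$, because
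$V\le\kappa$. Hence
\begin{equation}\label{eq:choice}
\exp(-\Pi)\,V^{\alpha/2}\ge V^{\alpha/4}
\ge\exp\Big(2^{-37}\,\frac{\log^2V}{\log\kappa}\Big),
\end{equation}
and \eqref{eq:master} gives
\begin{equation}\label{eq:exp}
N+N^*\ge2^{-23}N^*\exp\Big(2^{-37}\,\frac{\log^2V}{\log\kappa}\Big).
\end{equation}

Use the weights that give the larger of the two bounds. This choice depends only
on $\kappa$ and $T$. Take $V_0\ge576$ so large that $c_1\log V_0\ge2$. The larger
bound is then at least $2N^*$, so $N$ is at least half of it. This proves
\eqref{eq:main}. \qed

\section{Proof of Corollary \ref{co:rules}}

We must show that $\log V\le C\min\{K,\sqrt{\log\kappa\log(2K)}\}$ for
$V=\kappa/T$. If $V<V_0$, then $\log V\le\min\{\log V_0,\log\kappa\}$, and the
claim holds for a large enough $C$.

Otherwise run the rule on the problem of Theorem~\ref{th:main}, and put
$N_0=\lfloor KN^*\rfloor$. Given the past, the cell and the realized batch size,
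each batch is a uniformly random subset of its cell. We may therefore generate it
one index at a time, without replacement. For $j\le N_0$, the $j$-th index drawn
in the run repeats an earlier one with probability at most $(j-1)/(4N_0^2-N_0)$.
A repetition among the first $N_0$ indices thus has probability at most $1/4$.

The rule succeeds with probability at least $1/2$. So some one-pass run succeeds
within $T$ iterations and $KN^*$ gradient evaluations. By \eqref{eq:main},
\[
\log V\le K/c\qquad\text{and}\qquad\log^2V\le c^{-1}\log\kappa\,\log(K/c),
\]
and the claim follows. \qed

\section{Proof of Theorem \ref{th:avg}}

Use the weights of Lemma~\ref{le:growth}(ii), with $J$ as in \eqref{eq:choice}.
If some iterate is accurate, then \eqref{eq:exp} applies and is stronger than the
claim. Otherwise apply Lemma~\ref{le:problem}(ii). The condition
$\gamma_t\le1/(2\mu)$ reads $\gamma_t\le1$ in our normalization.

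Let $w(u)=w_p$ for $u\in I_p$, and let $E=\{u\in(0,H]:M(u)\le24T\}$. We have
$w\le1$ and $\int_0^Hw\ge1/2$, so \eqref{eq:weak} gives $\int_Ew\ge1/4$. It also
gives
\[
\int_EM^{1+\alpha}\le(1+\alpha)\int_0^{24T}\lambda^\alpha\,\frac{6T}\lambda\,
d\lambda\le9JT(24T)^\alpha .
\]
Average Lemma~\ref{le:growth}(ii) over $u\in I_p$, sum over $p$ with the weights
$w_p^2$, and apply the Cauchy--Schwarz inequality:
\[
T\sum_pw_p^2\gamma_p^2F(p,\bar s)
\ge\frac{T(\kappa\bar s)^\alpha}{16}\int_E\frac{w^2}{M^{1+\alpha}}
\ge\frac{T(\kappa\bar s)^\alpha}{16}\cdot\frac{(\int_Ew)^2}{\int_EM^{1+\alpha}}
\ge\frac{V^{\alpha/2}}{2^{14}J}.
\]
The claim follows from \eqref{eq:master}, \eqref{eq:choice} and
$J\le2^{35}\log\kappa/\log V$. \qed

\end{document}
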